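\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{la}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\ve}{\varepsilon}

\title[The Sharp Order of the Penalty Method for Gamma]{The Sharp Order of the Penalty Method for Gamma in One-Dimensional HJB Equations of Black-Scholes Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a fixed grid, the penalty method of Witte and Reisinger approximates a discrete Hamilton-Jacobi-Bellman (HJB) equation with error $O(1/\rho)$, where $\rho$ is the penalty parameter. We determine how much of this order survives for the second derivative (gamma) when the grid is refined. We consider monotone, fully implicit central difference schemes for finitely many Black-Scholes operators with volatilities in $[\sigma_-,\sigma_+]$, $0<\sigma_-<\sigma_+$, with a Lipschitz payoff and $C^2$ Dirichlet data. Away from maturity, the penalisation errors in theta and cash gamma are $O(\rho^{-\lambda})$, uniformly over equidistant grids whose time step is below a fixed threshold. Here $\lambda\in(1/2,1)$ depends only on $\sigma_+/\sigma_-$, and $\lambda-1/2$ is Barenblatt's anomalous exponent. For every volatility band, we construct an uncertain volatility problem, with time-dependent boundary data, which attains this order in the limit of fine grids. It does so whichever control is left unpenalised, and no extrapolation in $\rho$ with bounded constant weights improves the order. For a portfolio of three calls with constant boundary data, the order cannot be improved for at least one of the two choices of unpenalised control.
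\bigskip

\noindent\textit{Key Words:} HJB Equation, Penalty Method, Uncertain Volatility, Greeks, Anomalous Exponent, Lower Bound\bigskip

\noindent\textit{2020 Mathematics Subject Classification:} 65M15, 35K55, 91G60
\end{abstract}

\maketitle

\section*{Introduction}

An implicit discretisation of a Hamilton-Jacobi-Bellman (HJB) equation requires the solution of a nonlinear system at every time step. Witte and Reisinger \cite{WR}, extending a technique for American options \cite{FV}, keep the equation of one control $s_0$ and enforce the other controls by a penalty of strength $\rho$. They prove that this changes the discrete solution by at most $C/\rho$, with $C$ depending on the grid. On a fixed grid, the same order then holds for every difference quotient of the solution. In their experiments, they observe that the convergence of the price does not depend on the grid.

We ask whether the theorem can be made independent of the grid for gamma, the second derivative of the price. In the uncertain volatility model \cite{ALP}, one of the applications named in \cite{WR}, gamma is the quantity that selects the control. The answer is that first order is lost, and that it is replaced by an order
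\[
\lambda=\lambda(\sigma_+/\sigma_-)\in(1/2,1)
\]
which is determined by a transcendental equation (Definition \ref{def:lambda}). As the ratio of the extreme volatilities grows from $1$ to $\infty$, this order falls from $1$ to $1/2$. Numerically, $\lambda=3/4$ at a ratio of about $2.04$. We prove three results.
\begin{itemize}
\item For any finite family of Black-Scholes operators, under the assumptions of Section \ref{sec:form} and for time steps below a fixed threshold, the errors in theta and cash gamma at a positive time to maturity are $O(\rho^{-\lambda})$, uniformly in the grid (Theorem \ref{thm:upper}).
\item For any two distinct volatilities, there are a smooth payoff and time-dependent boundary data for which the error in gamma is at least $c\rho^{-\lambda}$ in the limit of fine grids, for both choices of $s_0$ (Theorem \ref{thm:lower}). Extrapolation in $\rho$ with bounded constant weights does not raise the order (Corollary \ref{cor:extra}).
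\item For two long calls and a small short position in a third, with constant boundary data, the error in that limit fails to be $o(\rho^{-\lambda})$ for at least one choice of $s_0$ (Theorem \ref{thm:calls}).
\end{itemize}

The mechanism is as follows. Penalisation changes one volatility by an amount of order $1/\rho$. This shifts, by the same order, the time at which a concave stretch of the price disappears between two convex ones. At that event, gamma has a cusp of order $\lambda$ in time.\bigskip

The fixed-grid estimate of \cite{WR} was extended to continuous controls and obstacle problems in \cite{WR2}. Penalisation errors of the value function are estimated for obstacle problems in \cite{J} and for impulse control in \cite{RZ}. Closest to our question is the work of Howison, Reisinger and Witte \cite{HRW} on American options. For the put, their formal asymptotics and computations give order $1$ for the price and order $1/2$ for delta in the maximum norm; they also prove $H^1$ estimates and discuss extrapolation. The convergence of second differences under mesh refinement is studied for the $G$-heat equation in \cite{PPYZ}. We know of no earlier sharp estimate for the penalisation error of a second derivative.

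Our analysis uses two known self-similar solutions of $u_t=\max\{a_-u_{xx},a_+u_{xx}\}$. One is the decaying solution of Barenblatt and Sivashinskii \cite{BS}, studied in \cite{KPV,AT}. The other is of the kind used by Caffarelli and Stefanelli \cite{CS} to show that second derivatives need not be Lipschitz continuous. To compare a difference scheme with the first, we follow Armstrong and Zeitouni \cite{AZ}, who treat martingales with bounded steps. We also use Kruzhkov's doubling of variables, Appell's transformation (cf.\,\cite{W}) and Sturm's method of counting intersections (cf.\,\cite{A}).

\subsection*{Structure of this Paper} The upper bound comes from one special solution and the lower bounds come from another. They match because the two exponents differ by exactly $1/2$.\medskip

\paragraph{\it Section \ref{sec:form}} We state the discrete and the penalised problem and rewrite the latter as an HJB equation.\medskip

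\paragraph{\it Section \ref{sec:special}} We define $\lambda$ and construct the special solutions, including an explicit one for the uncertain volatility model.\medskip

\paragraph{\it Section \ref{sec:upper}} We prove a H\"older estimate for linear schemes with rough coefficients and deduce the upper bound. One barrier computation is deferred to Appendix \ref{app}.\medskip

\paragraph{\it Section \ref{sec:lower}} We prove the matching lower bound and its consequence for extrapolation.\medskip

\paragraph{\it Section \ref{sec:calls}} We treat the portfolio of three calls.

\section{Problem Formulation}\label{sec:form}

Throughout, $t\in[0,T]$ is the time to maturity and $S\in[S_{\min},S_{\max}]$, where $0\le S_{\min}<S_{\max}$. Fix $0<\sigma_-<\sigma_+$ and set $a_\pm:=\sigma_\pm^2/2$. For every $s$ in a finite set $\mathbb S$, let
\[
L_sV:=\tfrac12\sigma_s^2S^2V_{SS}+(r_s-q_s)SV_S-r_sV,
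\]
with constants $\sigma_s\in[\sigma_-,\sigma_+]$, $r_s\ge0$ and $|r_s-q_s|\le\sigma_s^2$. The last condition makes central differences monotone. The payoff $P$ is Lipschitz continuous. The two Dirichlet data belong to $C^2[0,T]$ and agree with $P$ at $t=0$. If $S_{\min}=0$, the datum there is zero, as in \cite{WR}.

The grid is $S_i=S_{\min}+ih$, $0\le i\le N$, and $t_n=nk$, $0\le n\le M$, with $S_N=S_{\max}$ and $t_M=T$. We write
\[
D_tv^n=\frac{v^n-v^{n-1}}{k},\qquad Dv_i=\frac{v_{i+1}-v_i}{h},\qquad D^2v_i=\frac{Dv_i-Dv_{i-1}}{h}.
\]
Replacing $V_{SS}$ by $D^2V_i$ and $V_S$ by $(DV_i+DV_{i-1})/2$ turns $L_s$ into $L_s^h$. In both problems below, the equation holds for $n\ge1$ at the interior nodes, and the data are imposed at all other nodes.

\begin{prob}\label{prob:disc}
Find $V$ such that $\min\{D_tV^n-L_s^hV^n:s\in\mathbb S\}=0$.
\end{prob}

\begin{prob}\label{prob:pen}
Let $s_0\in\mathbb S$ and $\rho\ge1$. Find $V_\rho$ such that
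\begin{equation}\label{eq:pen}
D_tV_\rho^n-L_{s_0}^hV_\rho^n-\rho\sum_{s\ne s_0}\max\{L_s^hV_\rho^n-D_tV_\rho^n,0\}=0.
\end{equation}
\end{prob}

At each time step, these are Problems 1.3 and 2.1 of \cite{WR} for the strictly diagonally dominant M-matrices $I-kL_s^h$. Both have unique solutions \cite[Theorems 1.5 and 2.2]{WR}. We call $D_tV$, $D^2V$ and $S^2D^2V$ theta, gamma and cash gamma.

Constants $c,C>0$ may change from line to line, but never depend on $h$, $k$ or $\rho$. In Section \ref{sec:upper}, they depend only on $\sigma_\pm$, the operators, the domain, the Lipschitz constant of $P$ and the $C^2$ norms of the boundary data.

\begin{la}\label{la:mix}
Define
\[
H[v]:=\max_{s\in\mathbb S}L_s^hv,\qquad
H_\rho[v]:=\max_{J\subset\mathbb S\setminus\{s_0\}}\frac{L_{s_0}^hv+\rho\sum_{s\in J}L_s^hv}{1+\rho|J|}.
\]
Problems \ref{prob:disc} and \ref{prob:pen} are equivalent to $D_tV=H[V]$ and $D_tV_\rho=H_\rho[V_\rho]$, respectively. Moreover, $0\le H[v]-H_\rho[v]\le2\rho^{-1}\max_s|L_s^hv|$.
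\end{la}
\begin{proof}
With $R_s:=D_tV_\rho-L_s^hV_\rho$, the left hand side of \eqref{eq:pen} equals $\min_J(R_{s_0}+\rho\sum_{s\in J}R_s)$. Whether a minimum vanishes is not affected by dividing its entries by positive numbers, which gives the equivalence. The entries of $H_\rho$ are convex combinations of those of $H$, so $H_\rho\le H$. If $s$ attains $H[v]$, the choice $J=\{s\}\setminus\{s_0\}$ gives the other inequality.
\end{proof}

\section{The Exponent and Two Special Solutions}\label{sec:special}

For $1\le\nu\le2$, Hermite's equation $u''-zu'+\nu u=0$ has the solutions
\[
E_\nu(z):={}_1F_1(-\nu/2;1/2;z^2/2),\qquad F_\nu(z):=e^{z^2/4}\,U(-\nu-1/2,z),
\]
where $U$ is the parabolic cylinder function. We use the following standard facts \cite[Chapter 12]{NIST}: for all real $\nu$, $F_\nu'=\nu F_{\nu-1}$ and $F_\nu(z)\sim z^\nu$ as $z\to\infty$; $F_\nu>0$ for $\nu\le0$; and $F_\nu(0)<0$ for $1<\nu\le2$.

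The power series of $E_\nu$ shows that $E_\nu''<0$, so $E_\nu$ has exactly one positive zero $z_E(\nu)$. For $1<\nu\le2$, we have $F_\nu''>0$, so $F_\nu$ has exactly one positive zero $z_F(\nu)$. Since $F_1(z)=z$, we set $z_F(1)=0$. These zeros are simple, hence continuous in $\nu$, and $z_E(2)=z_F(2)=1$. Now $\nu$ is the first Dirichlet eigenvalue of $-\partial_z^2+z\partial_z$ both on $(-z_E,z_E)$ and on $(z_F,\infty)$. Therefore $z_E$ is strictly decreasing and $z_F$ is strictly increasing, which justifies the following definition.

\begin{definition}\label{def:lambda}
Let $\lambda$ be the unique number in $(1/2,1)$ with
\[
\sigma_-\,z_E(2\lambda)=\sigma_+\,z_F(2\lambda).
\]
Denote this common value by $\xi_0$, and set $\alpha:=\lambda-1/2$.
\end{definition}

As a function of $\sigma_+/\sigma_-$, the exponent $\lambda$ is a decreasing bijection from $(1,\infty)$ onto $(1/2,1)$.

Let $G(p):=\max\{a_-p,a_+p\}$ and $\beta:=G^{-1}$. Define
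\[
f(\xi):=\begin{cases}-E_{2\lambda}(\xi/\sigma_-)&\text{if }|\xi|\le\xi_0,\\ c_0F_{2\lambda}(|\xi|/\sigma_+)&\text{if }|\xi|\ge\xi_0,\end{cases}
\]
with $c_0>0$ chosen so that $f\in C^1$. Write $a=a_-$ where $f<0$ and $a=a_+$ where $f>0$. Then
\begin{equation}\label{eq:profile}
g:=\tfrac12\xi f'-\lambda f=af''.
\end{equation}
The function $g$ is locally Lipschitz, and it is positive because $E_{2\lambda}''<0<F_{2\lambda}''$.

\begin{la}\label{la:Phi}
There is a positive function $\varphi\in C^2(\mathbb R)$ such that $\Phi(x,t):=t^{-\alpha}\varphi(x/\sqrt t)$ solves $\Phi_t=G(\Phi_{xx})$ for $t>0$. The function $\varphi''$ is Lipschitz, and $\varphi,\varphi',\varphi'',\varphi'''$ are $O(e^{-c\xi^2})$.
\end{la}
\begin{proof}
Let $m(\xi):=\exp\big(-\int_0^\xi\frac{\zeta}{2a(\zeta)}\,d\zeta\big)$ and $\varphi:=mg$. By \eqref{eq:profile}, $g'=\xi g/(2a)-\alpha f'$ and $(mf')'=-\lambda mf/a$. Hence
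\[
\varphi'=-\alpha mf',\qquad\varphi''=\alpha\lambda m\beta(f),\qquad-\alpha\varphi-\tfrac12\xi\varphi'=\alpha\lambda mf=G(\varphi'').
\]
The last identity is the equation for $\Phi$. The decay follows since $f$ and $f'$ grow polynomially.
\end{proof}

Such a solution exists for only one exponent \cite[Theorem 1.1]{AT}, so $\alpha$ is Barenblatt's anomalous exponent.

In the uncertain volatility model $u_t=G(S^2u_{SS})$, the function $\theta=u_t$ satisfies
\begin{equation}\label{eq:theta}
\beta(\theta)_t=S^2\theta_{SS}.
\end{equation}
The usual reduction to the heat equation requires different factors where $\theta<0$ and where $\theta>0$, which destroys the continuity of $\theta_S$. We repair this with an Appell transformation.

\begin{la}\label{la:Theta}
Let $\gamma:=a_-a_+/\xi_0^2$, $y:=\log S$ and $R:=(y^2+|t|)^{1/2}$. There is a continuous function $\Theta(S,t)$ on $(0,\infty)\times(-\infty,1/\gamma)$ with the following properties.
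\begin{itemize}
\item[(i)] $\Theta$ is negative on $\{t<0,\ y^2<\xi_0^2|t|+a_-a_+t^2\}$ and positive outside the closure of this set.
\item[(ii)] Away from $(1,0)$, the first derivatives of $\Theta$ are locally Lipschitz, and \eqref{eq:theta} holds almost everywhere.
\item[(iii)] In a punctured neighbourhood of $(1,0)$,
\[
|\Theta|\le CR^{2\lambda},\qquad cR^{2\lambda-2}\le\Theta_t\le CR^{2\lambda-2},\qquad\Theta(S,0)\ge c|y|^{2\lambda}.
\]
In particular, $|\Theta(1,t)|\ge c|t|^\lambda$ for small $|t|$, and $\Theta_t,\Theta_{SS}\in L^2_{loc}$.
\end{itemize}
\end{la}
\begin{proof}
For $t<0$, let $w(y,t):=|t|^\lambda f(y/\sqrt{|t|})$. By \eqref{eq:profile}, $w_t=aw_{yy}=|t|^{\lambda-1}g>0$, with $a=a_\pm$ according to the sign of $w$. As $t\uparrow0$, $w$ tends to $c_0|y/\sigma_+|^{2\lambda}$. Continue $w$ to $t>0$ by the heat kernel of $w_t=a_+w_{yy}$. Near $\{t=0,\ y\ne0\}$, it is a distributional solution of this equation, hence smooth. Since $2\lambda>1$, we also have $w_t>0$ for $t\ge0$, except at the origin. Thus $w$ is $C^1$ away from the origin, and $w(\mu y,\mu^2t)=\mu^{2\lambda}w(y,t)$ for $\mu>0$. Homogeneity gives
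\[
|w|+R|w_y|\le CR^{2\lambda},\qquad cR^{2\lambda-2}\le w_t\le CR^{2\lambda-2}.
\]

With $d:=1-\gamma t$, define
\[
\Theta(S,t):=\mathcal M_a\,w\Big(\frac yd,\frac td\Big),\qquad
\mathcal M_a:=d^{-1/2}\exp\Big(\frac y2-\frac{at}4+\frac{\gamma y^2}{4ad}\Big),
\]
where $a=a_\pm$ according to the sign of $w(y/d,t/d)$. Property (i) is immediate. For constant $a$, the map $w\mapsto d^{-1/2}e^{\gamma y^2/(4ad)}w(y/d,t/d)$ preserves the equation $w_t=aw_{yy}$. The further factor $e^{y/2-at/4}$ turns it into $\Theta_t=a(\Theta_{yy}-\Theta_y)=aS^2\Theta_{SS}$.

On the curve $\Theta=0$, we have $y^2/d=-\xi_0^2t$, and therefore
\[
-\frac{at}4+\frac{\gamma y^2}{4ad}=-\frac t4\Big(a+\frac{a_-a_+}a\Big)=-\frac t4(a_-+a_+)
\]
for both values of $a$. So $\mathcal M_{a_-}=\mathcal M_{a_+}$ on this curve, and the gradient of $\Theta$ is continuous across it. Away from $(1,0)$, $\Theta$ is smooth up to the curve from either side, which proves (ii). Finally, near $(1,0)$ we have $\Theta_t=\mathcal M_ad^{-2}w_t(y/d,t/d)+O(R^{2\lambda})$, and (iii) follows.
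\end{proof}

\section{An Upper Bound for the Penalisation Error}\label{sec:upper}

For a grid function $v$, let $\|v\|_*:=\max_{0<i<N}|v_i|/S_i$. If $v_0=0$, then $\|v\|_*\le\|Dv\|_\infty$. All time levels below lie in $[0,T]$.

\subsection{Linear Schemes with Rough Coefficients}
We first study
\begin{equation}\label{eq:lin}
D_tv_i^n=a_i^nS_i^2D^2v_i^n,\qquad0<i<N,\quad n\ge1,
\end{equation}
for arbitrary coefficients $a_i^n\in[a_-,a_+]$. This scheme satisfies the discrete maximum principle and is solved by every affine function of $S$. For zero boundary values, $\|v^n\|_\infty$ and $\|v^n\|_*$ are therefore non-increasing in $n$.

\begin{la}\label{la:basic}
Let $v$ solve \eqref{eq:lin} with boundary values independent of $n$.
\begin{itemize}
\item[(i)] Every alternating sequence of strict signs that occurs in $v^n$ also occurs in $v^{n-1}$.
\item[(ii)] $\|Dv^n\|_\infty\le\|Dv^{n-1}\|_\infty$.
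\item[(iii)] If the boundary values are zero, then $\|Dv^n\|_\infty\le Ct_n^{-1/2}\|v^0\|_*$.
\end{itemize}
\end{la}
\begin{proof}
(i) Take a maximal run of indices on which $v^n>0$, and let $i$ maximise $v^n$ on it. Either $i$ is a boundary index or $D^2v_i^n\le0$. In both cases, $v_i^{n-1}\ge v_i^n>0$. Negative runs are treated alike.

(ii) If $i$ maximises $Dv^n$, then $D_tv_i^n\ge0\ge D_tv_{i+1}^n$, so $Dv_i^n\le Dv_i^{n-1}$. The same applies to $-v$.

(iii) Let $\|v^0\|_*=1$. Fix $l$ and $n$, and set $S_*:=S_{l+1}$ and $R:=\frac12S_*\sqrt{t_n/T}$. It suffices to show $|Dv_l^n|\le CS_*/R$. This is clear if $h>R/4$, so assume $h\le R/4$. With $z_i:=(S_i-S_*)/R$ and $\Lambda:=1+1/(a_-T)$, define
\[
Z_{ij}^m:=v_j^m-v_i^m-12S_*\Big[z_i^2+z_j^2+1-\frac{t_m}{t_n}+\Lambda(z_j-z_i)(2-z_j+z_i)\Big]
\]
for $i\le j$, $|z_i|,|z_j|\le1$ and $0\le m\le n$. In this range, $S_i,S_j\in[S_*/2,3S_*/2]$ and $v_j^m-v_i^m\le3S_*$.

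Suppose that $Z$ has a positive maximum at $(i,j,m)$. Then $i<j$, $m\ge1$ and $|z_i|,|z_j|<1/2$, and at least one of $i,j$ is an interior index. If $j$ is interior, maximality in $j$ gives $D^2v_j^m\le-24S_*(\Lambda-1)/R^2$, hence $D_tv_j^m\le-24S_*/t_n$. If $i$ is interior, we likewise get $-D_tv_i^m\le-24S_*/t_n$. At a boundary index, $D_tv=0$. Thus $D_tZ_{ij}^m\le-12S_*/t_n$, which contradicts maximality in $m$.

So $Z_{l,l+1}^n\le0$, which gives $Dv_l^n\le12(1+2\Lambda)S_*/R$. The same applies to $-v$.
\end{proof}

In the next two lemmas, $i$ is an interior index and $x_j:=S_j/S_i-1$. The spacing of the $x_j$ is $h/S_i\le1$.

\begin{la}\label{la:green}
Let $\psi$ solve \eqref{eq:lin} with zero boundary values. Suppose that $0\le\psi^0\le1$, and that $\psi_j^0=0$ whenever $|x_j|>\delta$, where $\delta\ge h/S_i$. Then
\[
\|\psi^n\|_\infty\le C\Big(\frac{\delta^2+k}{t_n}\Big)^\alpha.
\]
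\end{la}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{la}\label{la:holder}
Let $v$ solve \eqref{eq:lin} with zero boundary values. For $m,n\ge1$ and $0\le j<N$,
\begin{align}
|Dv_j^n-Dv_i^n|&\le Ct_n^{-\lambda}(x_j^2+k)^\alpha\|v^0\|_*,\label{eq:space}\\
\|v^{n+m}-v^n\|_*&\le C(m/n)^\lambda\|v^0\|_*,\label{eq:time}\\
\|v^m-v^0\|_*&\le Ct_m^{1/2}\|Dv^0\|_\infty.\label{eq:init}
\end{align}
\end{la}
\begin{proof}
For $n=1$, \eqref{eq:space} follows from Lemma \ref{la:basic}(iii). Let $n\ge2$, $j\ne i$ and $p:=\lfloor n/2\rfloor$. On the interior nodes, $D^2$ is a symmetric matrix. One step of \eqref{eq:lin} is multiplication by $\mathcal R_n:=(I-kA_nD^2)^{-1}$ with $A_n$ diagonal, so $D^2\mathcal R_n=\mathcal R_n^TD^2$. Let $\mathbf 1_J$ be the indicator of $J:=\{\min(i,j)+1,\dots,\max(i,j)\}$, and set $\psi:=\mathcal R_{p+1}\cdots\mathcal R_n\mathbf 1_J$. Summation by parts gives
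\[
|Dv_j^n-Dv_i^n|=h|\langle\mathbf 1_J,D^2v^n\rangle|=h|\langle\psi,D^2v^p\rangle|\le\|Dv^p\|_\infty\sum_{l=0}^{N-1}|\psi_{l+1}-\psi_l|.
\]
The vector $\psi$ results from $n-p$ steps of \eqref{eq:lin}, with the coefficients in reverse order. By Lemma \ref{la:basic}(i), no difference between $\psi$ and a constant has the sign pattern $(+,-,+)$. Hence $\psi$ first increases and then decreases, and the last sum equals $2\|\psi\|_\infty$. Lemma \ref{la:basic}(iii) and Lemma \ref{la:green} with $\delta=|x_j|$ now give \eqref{eq:space}, since $\alpha+1/2=\lambda$.

Next, let $\omega(x):=\sqrt{1+x^2}-1$. Since $(1+x)^2\max_{|x'-x|\le1}\omega''(x')$ is bounded, $\omega(x_j)+Ct_n$ is a supersolution of \eqref{eq:lin}. The maximum principle thus yields the following implication, for $n\ge0$ and any affine $\ell$ with $\ell(S_i)=v_i^n$:
\begin{equation}\label{eq:moment}
|v_j^n-\ell(S_j)|\le K(\omega(x_j)+t_m)\ \text{ for all }j\quad\Longrightarrow\quad|v_i^{n+m}-v_i^n|\le CKt_m.
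\end{equation}
Take $\ell$ with slope $Dv_i^n$. By \eqref{eq:space} and Lemma \ref{la:basic}(iii),
\[
|v_j^n-\ell(S_j)|\le Ct_n^{-\lambda}S_i|x_j|\min\{1,(x_j^2+t_m)^\alpha\}\|v^0\|_*.
\]
For $|x|\le1$, we have $|x|(x^2+t_m)^\alpha\le t_m^{\lambda-1}(x^2+t_m)$ and $x^2\le3\omega(x)$. For $|x|\ge1$, we have $|x|\le3\omega(x)$. So \eqref{eq:moment} applies with $K=Ct_n^{-\lambda}t_m^{\lambda-1}S_i\|v^0\|_*$, which proves \eqref{eq:time}.

For \eqref{eq:init}, use \eqref{eq:moment} with $n=0$, constant $\ell$, and the inequality $|x|\le Ct_m^{-1/2}(\omega(x)+t_m)$.
\end{proof}

We call a difference operator $\mathcal B$ \emph{admissible} if each of its rows is a convex combination of the corresponding rows of the $L_s^h$.

\begin{prop}\label{prop:lin}
There is a $k_0>0$, independent of $h$, with the following property. Let $k\le k_0$, and let $v$ have zero boundary values and solve $D_tv^n=\mathcal B^nv^n+f^n$, where the $\mathcal B^n$ are admissible and $\|f^n\|_*\le Ft_n^{-1/2}$. Set $B_n:=\|v^0\|_*+Ft_n^{1/2}$. Then, for $n\ge1$ and $0\le m\le n$,
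\begin{align}
\|v^n\|_*+t_n^{1/2}\|Dv^n\|_\infty&\le CB_n,\label{eq:p1}\\
\|v^n-v^{n-m}\|_*&\le C(m/n)^\lambda B_n,\label{eq:p2}\\
\|v^n-v^0\|_*&\le Ct_n^{1/2}(\|Dv^0\|_\infty+F).\label{eq:p3}
\end{align}
\end{prop}
\begin{proof}
Moving the lower order terms into the source gives \eqref{eq:lin} with an additional term $\tilde f^l$, where $\|\tilde f^l\|_*\le Ft_l^{-1/2}+Cy_l$ and $y_l:=\|Dv^l\|_\infty$. With $\mathcal E_{p,l}:=\mathcal R_p\cdots\mathcal R_l$, we have
\begin{equation}\label{eq:duhamel}
v^p=\mathcal E_{p,1}v^0+k\sum_{l=1}^p\mathcal E_{p,l}\tilde f^l.
\end{equation}
By Lemma \ref{la:basic}(iii), $y_p\le Ct_p^{-1/2}B_n+Ck\sum_{l\le p}t_{p-l+1}^{-1/2}y_l$ for $1\le p\le n$. For $\Lambda>0$, let $Y:=\max_{p\le n}e^{-\Lambda t_p}t_p^{1/2}y_p$. Since $t_p^{1/2}\le t_l^{1/2}+t_{p-l+1}^{1/2}$,
\[
Y\le CB_n+CY\max_pk\sum_{l=1}^pe^{-\Lambda t_{p-l}}\big(t_{p-l+1}^{-1/2}+t_l^{-1/2}\big)\le CB_n+C(k^{1/2}+\Lambda^{-1/2})Y.
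\]
For large $\Lambda$ and small $k_0$, the last term can be absorbed. Hence $y_l\le CB_nt_l^{-1/2}$ and $\|\tilde f^l\|_*\le C(F+B_n)t_l^{-1/2}$ for $l\le n$. Inserting this into \eqref{eq:duhamel} gives \eqref{eq:p1} and, with \eqref{eq:init}, also \eqref{eq:p3}.

For $m>n/2$, \eqref{eq:p2} follows from \eqref{eq:p1}. For $1\le m\le n/2$, subtract \eqref{eq:duhamel} at $p=n-m$ from \eqref{eq:duhamel} at $p=n$ and use \eqref{eq:time}. The result is at most
\[
C(m/n)^\lambda\|v^0\|_*+C(F+B_n)\Big(t_m^\lambda\,k\sum_{l=1}^{n-m}t_{n-m-l+1}^{-\lambda}t_l^{-1/2}+t_mt_n^{-1/2}\Big).
\]
As $\lambda<1$, the last bracket is at most $C(m/n)^\lambda t_n^{1/2}$.
\end{proof}

\subsection{The Penalised Problem}
At every node, $H[v]-H[w]$ lies between the smallest and the largest of the numbers $L_s^h(v-w)$. Hence $H[v]-H[w]=\mathcal B(v-w)$ for an admissible $\mathcal B$, and the same is true of $H_\rho$. We will also use that $(v^n-v^{n-m})/t_m$ is an average of $m$ time differences, so that, for $1\le m\le n$,
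\begin{equation}\label{eq:interp}
\|D_tv^n\|_*\le\frac{\|v^n-v^{n-m}\|_*}{t_m}+\max_{0\le j<m}\|D_tv^n-D_tv^{n-j}\|_*.
\end{equation}

\begin{la}\label{la:reg}
Let $k\le k_0$, and let $V$ solve Problem \ref{prob:disc} or Problem \ref{prob:pen}. For $n\ge1$, we have $\|V^n-V^0\|_*\le Ct_n^{1/2}$ and
\[
\|DV^n\|_\infty+\|D_tV^n\|_*+\max_s\|L_s^hV^n\|_*\le Ct_n^{-1/2}.
\]
For $n\ge2$ and $0\le j\le n/2$,
\begin{equation}\label{eq:thetareg}
\|D_tV^n-D_tV^{n-j}\|_*\le Ct_n^{-1/2}(j/n)^\lambda,\qquad\|DD_tV^n\|_\infty\le C/t_n.
\end{equation}
\end{la}
\begin{proof}
Let $\ell(S,t)$ be affine in $S$ and equal to the Dirichlet data at both ends. By our assumptions, $\ell$, $\ell_t$ and $\ell_{tt}$ are $O(S)$ and have bounded slopes. The function $U:=V-\ell$ has zero boundary values and solves $D_tU^n=\mathcal B^nU^n+\mathcal B^n\ell^n-D_t\ell^n$. Proposition \ref{prop:lin} gives
\[
\|U^n-U^0\|_*\le Ct_n^{1/2},\qquad\|DU^n\|_\infty\le Ct_n^{-1/2}.
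\]

Let $\vartheta^n:=D_tU^n$ and $Y:=\max_nt_n^{1/2}\|\vartheta^n\|_*$. Subtracting two consecutive time steps shows that, for $n\ge2$,
\begin{equation}\label{eq:vartheta}
D_t\vartheta^n=\tilde{\mathcal B}^n\vartheta^n+\tilde{\mathcal B}^nD_t\ell^n-D_tD_t\ell^n
\end{equation}
with $\tilde{\mathcal B}^n$ admissible. Apply Proposition \ref{prop:lin} from the level $\lceil n/2\rceil$ onwards. For $j\le n/2$, this gives
\[
\|\vartheta^n-\vartheta^{n-j}\|_*\le C(Y+1)t_n^{-1/2}(j/n)^\lambda,\qquad\|D\vartheta^n\|_\infty\le C(Y+1)/t_n.
\]
Now use \eqref{eq:interp} for $U$ with $m=\lceil\delta n\rceil$, where $0<\delta\le1/2$. We obtain $Y\le C/\delta+C\delta^\lambda(Y+1)$, and a small $\delta$ gives $Y\le C$. Finally, solving $D_tV^n=\mathcal B^nV^n$ for $S^2D^2V^n$ bounds this term, and hence every $L_s^hV^n$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $V$ and $V_\rho$ solve Problems \ref{prob:disc} and \ref{prob:pen} under the assumptions of Section \ref{sec:form}, and set $e:=V_\rho-V$. For all $h$, all $k\le k_0$, all $\rho\ge1$ and $1\le n\le M$,
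\[
\|D_te^n\|_*+\|S^2D^2e^n\|_*\le\frac C{\sqrt{t_n}}\,\frac{\min\{\rho,n\}^{1-\lambda}}\rho\le\frac C{\sqrt{t_n}}\,\rho^{-\lambda}.
\]
The price and delta retain first order: $\|e^n\|_*+\|De^n\|_\infty\le C/\rho$.
\end{theorem}
\begin{proof}
The error has zero data and solves $D_te^n=\mathcal B^ne^n+f^n$, where $f:=H_\rho[V_\rho]-H[V_\rho]$. By Lemmas \ref{la:mix} and \ref{la:reg}, $\|f^n\|_*\le C\rho^{-1}t_n^{-1/2}$. So \eqref{eq:p1} gives the last claim. Combining \eqref{eq:interp}, \eqref{eq:p2} and \eqref{eq:thetareg}, we get
\[
\|D_te^n\|_*\le Ct_n^{-1/2}\Big[\frac1\rho\Big(\frac mn\Big)^{\lambda-1}+\Big(\frac{m-1}n\Big)^\lambda\Big],\qquad m:=\Big\lceil\frac n{2\rho}\Big\rceil.
\]
If $n\le2\rho$, then $m=1$ and the bracket equals $n^{1-\lambda}/\rho$. Otherwise, it is at most $C\rho^{-\lambda}$. The bound for $S^2D^2e^n$ follows by solving the error equation for this term.
\end{proof}

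\begin{remark}
If all volatilities coincide, as in the experiments of \cite{WR}, the band $[\sigma_-,\sigma_+]$ may be chosen arbitrarily narrow. Theorem \ref{thm:upper} then gives every order below one.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

From now on, we consider the uncertain volatility model with zero rates, so $\mathbb S=\{-,+\}$ and $L_\pm=a_\pm S^2\partial_{SS}$. Let $\kappa:=a_+/a_-$. Problem \ref{prob:disc} reads $D_tV=G(S^2D^2V)$. By Lemma \ref{la:mix}, Problem \ref{prob:pen} is the same problem with $(a_-,a_+)$ replaced by
\begin{equation}\label{eq:eps}
(a_-^\rho,a_+^\rho)=\begin{cases}\big((1+\ve)a_-,\ a_+\big),\quad\ve:=\dfrac{\kappa-1}{1+\rho}>0,&\text{if }s_0=+,\\[3mm]
\big(a_-,\ (1+\ve)a_+\big),\quad\ve:=\dfrac{\kappa^{-1}-1}{1+\rho}<0,&\text{if }s_0=-.\end{cases}
\end{equation}
We write $\beta_\rho$ for the function that takes the place of $\beta$.

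\subsection{The Limit of Fine Grids}
For a rectangle $Q=[S',S'']\times[t',t'']$ with $S'>0$, let $\mathcal W(Q)$ be the set of continuous functions $v$ on $Q$ with $v_t,v_S,v_{SS}\in L^2(Q)$. The parabolic boundary of $Q$ consists of its bottom $t=t'$ and its two sides.

\begin{la}\label{la:limit}
As $h,k\to0$, $V$ converges to the unique solution $u$ of $u_t=G(S^2u_{SS})$ which is classical in the interior and takes the data continuously. Write $\theta:=u_t$ and $\Gamma:=u_{SS}$. On every rectangle $Q\subset[S_{\min},S_{\max}]\times(0,T]$ as above, the following holds.
\begin{itemize}
\item[(i)] $D_tV\to\theta$ and $D^2V\to\Gamma$ uniformly. Moreover, $|\theta|\le Ct^{-1/2}$ and $|\theta_S|\le C/t$, with $C$ independent of $Q$.
\item[(ii)] $\theta\in\mathcal W(Q)$, and \eqref{eq:theta} holds almost everywhere.
\item[(iii)] If the Dirichlet data are constant, then $\theta_S$ is continuous.
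\end{itemize}
The same holds for $V_\rho$, with the coefficients \eqref{eq:eps} and limits $u_\rho,\theta_\rho,\Gamma_\rho$.
\end{la}
\begin{proof}
By Lemma \ref{la:reg}, the piecewise linear interpolants of $V$ and $D_tV$ are bounded and equicontinuous for $t\ge\tau$, for every $\tau>0$. Also, $S^2D^2V=\beta(D_tV)$ and $|V^n-P|\le Ct_n^{1/2}$. So every sequence of grids has a subsequence converging to a solution with the properties in (i). The difference $z$ of two solutions satisfies $z_t=aS^2z_{SS}$ with $a(S,t)\in[a_-,a_+]$, and it vanishes by the weak maximum principle.

In \eqref{eq:vartheta}, there are now no lower order terms, and the source is $O(S)$. Multiply by $-khD^2\vartheta^n$ and sum over the interior nodes and over $t_n\ge\tau$. Summation by parts and \eqref{eq:thetareg} bound $kh\sum S_i^2(D^2\vartheta_i^n)^2$ independently of the grid. So $\theta_{SS},\theta_t\in L^2(Q)$, and differentiating $\beta(\theta)=S^2u_{SS}$ in $t$ gives (ii).

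For constant data, $D_tV$ solves \eqref{eq:lin} with zero boundary values. By \eqref{eq:space}, applied from the level $\lceil n/2\rceil$, $\theta_S$ is H\"older continuous in $S$, uniformly on $Q$. Together with the continuity of $\theta$, this gives (iii).
\end{proof}

\begin{la}\label{la:comp}
Let $v,w\in\mathcal W(Q)$ satisfy $\beta(v)_t-S^2v_{SS}\le\beta(w)_t-S^2w_{SS}$ almost everywhere. Then every connected component of $\{v>w\}\subset Q$ meets the parabolic boundary. The same holds for $\beta_\rho$.
\end{la}
\begin{proof}
Suppose that a component $O$ does not meet it. Choose a time $\tau$ at which $O$ is non-empty, and integrate $S^{-2}(\beta(v)-\beta(w))_t\le(v-w)_{SS}$ over $O\cap\{t<\tau\}$. We have $v=w$ on the relative boundary of $O$. Integrating first in $t$, the left hand side gives the integral of $S^{-2}(\beta(v)-\beta(w))$ over the slice of $O$ at $\tau$, which is positive. For almost every $t$, the slice of $O$ is a union of intervals on which $v-w$ is positive and at whose ends it vanishes. Integrating first in $S$, the right hand side is therefore at most zero. This is a contradiction.
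\end{proof}

\subsection{An Example Attaining the Upper Bound}

\begin{theorem}\label{thm:lower}
For any $0<\sigma_-<\sigma_+$, there exist $0<S_{\min}<1<S_{\max}$, $T>0$, a smooth payoff, Dirichlet data in $C^2[0,T]$ and constants $c,\rho_0>0$ such that, for both choices of $s_0$,
\[
|\Gamma_\rho(1,T)-\Gamma(1,T)|\ge c\rho^{-\lambda}\qquad\text{for all }\rho\ge\rho_0.
\]
The same holds for theta. Consequently, for each $\rho\ge\rho_0$, we have $\|D^2(V_\rho^M-V^M)\|_\infty\ge\frac12c\rho^{-\lambda}$ on all sufficiently fine grids.
\end{theorem}
\begin{proof}
We shift time so that it runs through $[-T,0]$.\medskip

\noindent\textit{Step 1: The data.} Choose $T,\delta_0\in(0,1]$ such that the estimates of Lemma \ref{la:Theta}(iii) hold for $|y|\le\delta_0$ and $|t|\le2T$, and such that $\delta_0^2<\xi_0^2T/2$. Then $\Theta<0$ for $|y|\le\delta_0$ and $t\le-T/2$. We use the interval $[e^{-\delta},e^\delta]$, where $\delta\le\delta_0$ will be fixed in Step 2. Let $P$ solve $a_-S^2P''=\Theta(S,-T)$, and set
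\[
u(S,t):=P(S)+\int_{-T}^t\Theta(S,\tau)\,d\tau.
\]
Integrating \eqref{eq:theta} gives $S^2u_{SS}=\beta(\Theta)$. So $u$ is the solution for its own boundary values, which are $C^2$, and $\theta=\Theta$. In particular, $\Gamma(1,0)=0$.\medskip

\noindent\textit{Step 2: For small $\delta$ and all $\rho\ge1$, we have $\ve(\theta_\rho-\Theta)\ge0$ at $t=-T/2$.} On $[-T,-T/2]$, let $\vartheta$ be the bounded solution of $\vartheta_t=a_-^\rho S^2\vartheta_{SS}$ with initial values $(a_-^\rho/a_-)\Theta$ and boundary values $\Theta$. It is negative, so $P+\int_{-T}^t\vartheta$ solves the penalised equation. By uniqueness, $\theta_\rho=\vartheta$. If $s_0=-$, this means $\theta_\rho=\Theta$.

If $s_0=+$, the function $z:=e^{-y/2}(\theta_\rho-\Theta)/\ve$ vanishes at $y=\pm\delta$ and satisfies
\[
z_t-a_-^\rho(z_{yy}-z/4)=e^{-y/2}\Theta_t\ge c,\qquad|z(\cdot,-T)|\le C,
\]
with constants independent of $\delta$. Let $e_1(y):=\cos(\pi y/(2\delta))$. At $t=-T/2$, the source contributes at least $c\delta^2e_1$ to $z$. By the sine series and the inequality $|\sin jx|\le j\sin x$ on $[0,\pi]$, the initial values contribute at most $Ce^{-c/\delta^2}e_1$ in modulus. We fix $\delta$ so small that the source dominates.\medskip

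\noindent\textit{Step 3: A local shift of time.} Choose $-T/2<t'<t''<0$, a point $S'$ and $r>0$ such that the intervals $[S'-r,S'+r]$ and $[1-r,1+r]$ lie in $(e^{-\delta},e^\delta)$, and
\begin{equation}\label{eq:box}
\ve\Theta<0\quad\text{on }[S'-r,S'+r]\times[t',t''].
\end{equation}
By Lemma \ref{la:Theta}(i), this is possible for either sign of $\ve$, and the choice depends only on that sign. We need three auxiliary functions.
\begin{itemize}
\item $\zeta(t)$ is smooth, lies between $S'$ and $1$, and equals $S'$ for $t\le t''$ and $1$ for $t\ge t''/2$.
\item $\psi:[-r,r]\to[0,1]$ is smooth, positive in the interior, equal to $1$ near $0$, and has simple zeros at $\pm r$. It is extended by zero.
\item $\eta(t)$ vanishes for $t\le t'$ and solves $\eta'+\Lambda\eta=\mathbf 1_{[t',t'']}$, with $\Lambda>0$ to be chosen. Thus $0\le\eta\le1$ and $\eta(0)>0$.
\end{itemize}
On $Q:=[e^{-\delta},e^\delta]\times[-T/2,0]$, define
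\[
\phi(S,t):=\eta(t)\,\psi(S-\zeta(t))^2,\qquad\tilde\Theta(S,t):=\Theta\big(S,t+\ve\phi(S,t)\big).
\]
For large $\rho$, the change of variables is bi-Lipschitz. Since $\phi_S=0$ in a fixed neighbourhood of $(1,0)$, Lemma \ref{la:Theta} gives $\tilde\Theta\in\mathcal W(Q)$.

Let $a^\rho=a_\pm^\rho$ according to the sign of $\tilde\Theta$, and let $\chi$ be the indicator of $\{\ve\tilde\Theta<0\}$. Below, derivatives of $\Theta$ are evaluated at $(S,t+\ve\phi)$. By \eqref{eq:theta} and \eqref{eq:eps}, $a^\rho S^2\Theta_{SS}=(1+\ve\chi)\Theta_t$. The chain rule then gives, almost everywhere,
\begin{equation}\label{eq:resid}
\tilde\Theta_t-a^\rho S^2\tilde\Theta_{SS}=\ve\Theta_t\big[\phi_t-a^\rho S^2(\phi_{SS}+B\phi_S)-\chi\big],
\end{equation}
where $B:=(2\Theta_{St}+\ve\phi_S\Theta_{tt})/\Theta_t$. Where $\phi_S\ne0$, the point of evaluation stays away from $(1,0)$. So $B$ is bounded there, independently of $\Lambda$ and of large $\rho$. On the support of $\phi$, we obtain
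\[
\phi_t-a^\rho S^2(\phi_{SS}+B\phi_S)\le\eta'\psi^2+\eta\big(C\psi-c(\psi')^2\big).
\]
Since the zeros of $\psi$ are simple, we can fix $\Lambda$ such that $C\psi-c(\psi')^2\le\Lambda\psi^2$ on $[-r,r]$. The right hand side is then at most $\mathbf 1_{[t',t'']}\psi^2$. By \eqref{eq:box}, this is at most $\chi$ for large $\rho$. Hence the bracket in \eqref{eq:resid} is non-positive.\medskip

\noindent\textit{Step 4: Comparison.} As $\Theta_t>0$, we have shown that $\ve(\beta_\rho(\tilde\Theta)_t-S^2\tilde\Theta_{SS})\le0$. On the sides of $Q$, we have $\tilde\Theta=\Theta=\theta_\rho$. On its bottom, $\tilde\Theta=\Theta$ and Step 2 applies. Lemma \ref{la:comp} yields
\begin{equation}\label{eq:shift}
\ve(\theta_\rho-\tilde\Theta)\ge0\quad\text{on }Q.
\end{equation}
The number $\tilde\Theta(1,0)=\Theta(1,\ve\eta(0))$ has the sign of $\ve$ and modulus at least $c|\ve|^\lambda$. Therefore $|\theta_\rho(1,0)|\ge c\rho^{-\lambda}$, and the same holds for $\Gamma_\rho(1,0)=\beta_\rho(\theta_\rho(1,0))$. The statement about grids follows from Lemma \ref{la:limit}.
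\end{proof}

\subsection{Extrapolation}
Richardson extrapolation would replace $\Gamma_\rho$ by a combination such as $2\Gamma_\rho-\Gamma_{\rho/2}$. No bounded choice of weights gains anything, including weights adapted to the exponent $\lambda$.

\begin{cor}\label{cor:extra}
In the example of Theorem \ref{thm:lower}, for every $K\ge1$ there is a $c_K>0$ with the following property. Let $\hat\Gamma=\sum_jw_j\Gamma_{\rho_j}$ be a finite sum with real weights, $\sum_j|w_j|\le K$, and $\rho_0\le\rho_j\le\rho$, where each term may use either $s_0$. Then
\[
\max_{T/2\le t\le T}|\hat\Gamma(1,t)-\Gamma(1,t)|\ge c_K\rho^{-\lambda}.
\]
\end{cor}
\begin{proof}
We keep the shifted time. For a small constant $c_1$, consider the rectangle $|y|\le c_1\rho^{-1/2}$, $-c_1/\rho\le t\le0$. There, $\phi=\eta(t)\ge\eta(0)$, so Lemma \ref{la:Theta}(i) gives $\ve\tilde\Theta>0$. By \eqref{eq:shift}, $\theta_\rho$ has one sign on this rectangle, and so it solves a linear Black-Scholes equation. Also, $|\theta_\rho|\le C\rho^{-\lambda}$ there, by Theorem \ref{thm:upper} and Lemma \ref{la:Theta}(iii). The interior derivative estimate for the linear equation gives
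\[
|\partial_t\Gamma_\rho(1,t)|\le C\rho^{1-\lambda}\qquad\text{for }-c_1/(2\rho)\le t\le0.
\]
Apply this to every $\rho_j$. For $0<\mu\le c_1/2$, it follows that $\hat\Gamma(1,\cdot)$ changes by at most $CK\mu\rho^{-\lambda}$ between $t=-\mu/\rho$ and $t=0$. By Lemma \ref{la:Theta}(iii), $\Gamma(1,\cdot)$ changes by at least $c\mu^\lambda\rho^{-\lambda}$. Since $\lambda<1$, a small $\mu$ depending on $K$ proves the claim.
\end{proof}

\section{Example: A Portfolio of Three Calls}\label{sec:calls}

The data in Theorem \ref{thm:lower} were built from special functions. We now show that the same order appears for a piecewise linear payoff on $[0,S_{\max}]$. Let $0<K_1<K_2<K_3<S_{\max}$ and
\[
P(S):=(S-K_1)^+-\mu(S-K_2)^++(S-K_3)^+,
\]
and take the constant boundary values $P(0)$ and $P(S_{\max})$. A superscript $\pm$ indicates the choice of $s_0$.

\begin{theorem}\label{thm:calls}
Let $0<\sigma_-<\sigma_+$ and $T>0$. For every sufficiently small $\mu>0$, there exist $S_*\in(K_1,K_3)$, $t_*\in(0,T/2]$ and $c>0$ such that the errors $\mathcal E^\pm(\rho):=\max_{t_*\le t\le T}|\Gamma_\rho^\pm(S_*,t)-\Gamma(S_*,t)|$ satisfy
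\[
\mathcal E^-(\rho)+\mathcal E^+(\kappa\rho)\ge c\rho^{-\lambda}\qquad\text{for all large }\rho.
\]
\end{theorem}
\begin{proof}
\textit{Step 1: The concave stretch disappears.} For $\mu=0$, the solution $\bar u$ is the Black-Scholes price with volatility $\sigma_+$. Its theta is $a_+\sum_{j\in\{1,3\}}K_j^2p_t(S,K_j)$, where $p_t$ is the transition density of geometric Brownian motion killed at $S_{\max}$. This function is positive, and it is at least $ct^{-1/2}$ at $S=K_1$ and $S=K_3$.

Let $0<\mu\le1$. Lemma \ref{la:basic}(ii) gives $|u_S-\bar u_S|\le\mu$. By Lemma \ref{la:limit}(i), both gammas have Lipschitz constant at most $C/t$ on $[K_1,K_3]$, with $C$ independent of $\mu$. Averaging over intervals of length $\sqrt{\mu t}$ shows that they differ by at most $C\sqrt{\mu/t}$ there. For small $\mu$, therefore,
\begin{equation}\label{eq:sides}
\theta>0\quad\text{on }\{K_1,K_3\}\times(0,T]\quad\text{and on }[K_1,K_3]\times\{T/2\}.
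\end{equation}
From now on, $\mu$ is fixed and $S$ is restricted to $[K_1,K_3]$.

Let $t_*:=\inf\{t>0:\theta(\cdot,t)\ge0\}\le T/2$. Since $P$ is not convex, $t_*>0$. By continuity, $\theta(\cdot,t_*)$ is non-negative and vanishes at some $S_*\in(K_1,K_3)$. By Lemma \ref{la:comp}, $\theta\ge0$ for all $t\ge t_*$.\medskip

\noindent\textit{Step 2: At some time $t_\circ<t_*$, $\theta$ has exactly two zeros, and both are simple.} For $0<t<t_*$, let $\zeta_-(t)<\zeta_+(t)$ be the first and the last zero of $\theta(\cdot,t)$. The set of times at which $\theta_S(\zeta_-(t),t)<0$ is open, by Lemma \ref{la:limit}(iii).

This set is also dense. Let $I\subset(0,t_*)$ be a compact interval with centre $t'$, and minimise $S+\Lambda(t-t')^2$ over the zeros of $\theta$ in $[K_1,K_3]\times I$. For large $\Lambda$, the minimum is attained at a point $(\zeta_-(t),t)$ with $t$ in the interior of $I$. To the left of the level parabola through this point, $\theta$ is positive and solves $\theta_t=a_+S^2\theta_{SS}$. The parabolic boundary point lemma \cite[Chapter 3]{PW} gives $\theta_S<0$ at the point.

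The same reasoning applies to $\zeta_+$, so both zeros are simple at some $t_\circ\in(0,t_*)$. It remains to exclude zeros between them. The discrete theta solves \eqref{eq:lin} with zero boundary values and initial values $G(S^2D^2P)$. For small $h$, these do not contain the sign pattern $(-,+,-)$. By Lemma \ref{la:basic}(i), $\theta(\cdot,t)$ never contains it either. Now $\theta$ is negative at points just inside $\zeta_-(t_\circ)$ and $\zeta_+(t_\circ)$, at all times near $t_\circ$. Between these points, it is therefore non-positive and solves $\theta_t=a_-S^2\theta_{SS}$. By the strong maximum principle, it is negative there.\medskip

\noindent\textit{Step 3: Comparison with $\Theta$.} For $A>0$ and $0<\delta\le1$, set
\[
Z(S,t):=\theta(S,t)-A\,\Theta(S/S_*,t-t_*-\delta)\qquad\text{on }Q:=[K_1,K_3]\times[t_\circ,t_*].
\]
Both terms solve \eqref{eq:theta}. By \eqref{eq:sides} and Step 2, we can fix a small $A$, independent of $\delta$, such that $Z>0$ on the sides of $Q$ and $\{Z(\cdot,t_\circ)<0\}$ is an interval. Also, $Z(S_*,t_*)=-A\Theta(1,-\delta)>0$.

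Suppose that $Z(\cdot,t_*)$ is negative at two points $S'<S_*<S''$. By Lemma \ref{la:comp}, both are joined within $\{Z<0\}$ to the interval at the bottom of $Q$, and hence to each other. By the same lemma, $(S_*,t_*)$ is joined within $\{Z>0\}$ to the parabolic boundary. The end points of these two paths interlace on $\partial Q$, so the paths meet, which is impossible.

Thus $Z(\cdot,t_*)\ge0$ on at least one side of $S_*$. Let $\delta\to0$ along a sequence for which this side is the same. On that side and near $S_*$, Lemma \ref{la:Theta}(iii) gives
\[
\theta(S,t_*)\ge c|S-S_*|^{2\lambda}.
\]
For $t\ge t_*$, $\theta$ is a non-negative solution of $\theta_t=a_+S^2\theta_{SS}$. Start the corresponding diffusion at $S_*$ and run it for a short time $\tau$. With probability bounded below, it stays in $(K_1,K_3)$ and ends on the good side of $S_*$ at a distance between $\sqrt\tau$ and $2\sqrt\tau$. Hence
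\begin{equation}\label{eq:cusp}
\Gamma(S_*,t_*+\tau)-\Gamma(S_*,t_*)\ge c\tau^\lambda\qquad\text{for small }\tau>0.
\end{equation}

\noindent\textit{Step 4: The two penalised problems differ by a change of time.} Let $\nu:=(1+\kappa\rho)/(\kappa+\kappa\rho)<1$. By \eqref{eq:eps}, the coefficients for $s_0=-$ and parameter $\rho$ are $(a_-,\nu a_+)$. Those for $s_0=+$ and parameter $\kappa\rho$ are $(a_-/\nu,a_+)$. Since the boundary data are constant, uniqueness gives $u_\rho^-(S,t)=u_{\kappa\rho}^+(S,\nu t)$. In particular, $\Gamma_\rho^-(S_*,t_*/\nu)=\Gamma_{\kappa\rho}^+(S_*,t_*)$ for large $\rho$, and so
\[
\mathcal E^-(\rho)+\mathcal E^+(\kappa\rho)\ge\Gamma(S_*,t_*/\nu)-\Gamma(S_*,t_*).
\]
Since $t_*/\nu-t_*=t_*(\kappa-1)/(1+\kappa\rho)$, the theorem follows from \eqref{eq:cusp}.
\end{proof}

\section{Conclusion}

For the schemes and data of Section \ref{sec:form}, the best order in $\rho$ that holds for theta and cash gamma uniformly in the grid is $\lambda=1/2+\alpha$, where $\alpha$ is Barenblatt's exponent for the volatility band. It is less than one for every band with $\sigma_-<\sigma_+$, and no order above $1/2$ holds for all bands. In the worst case, neither the choice of the unpenalised control nor extrapolation with bounded weights changes it.

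Two finer questions remain. Our lower bounds concern the limit of fine grids, so we have not shown that the factor $\min\{\rho,n\}^{1-\lambda}$ in Theorem \ref{thm:upper} is sharp when $n<\rho$. For the three calls, we have not shown that the lower bound holds for each choice of $s_0$ separately.

\appendix
\section{A Barrier for the Linear Scheme}\label{app}

We prove Lemma \ref{la:green}. As in \cite{AT,AZ}, we multiply $\Phi$ by a slowly varying factor and add a term with a heavier tail. Here, the barrier must absorb the variation of the coefficient as well as the truncation error.

In the variable $x=S/S_i-1$, the scheme \eqref{eq:lin} discretises $\psi_t=a(1+x)^2\psi_{xx}$. Let $\tau:=\delta^2+k$ and $\xi:=x/\sqrt t$, and define
\[
\Psi(x,t):=\frac{t^{-\alpha}}{1+\xi^2},\qquad\epsilon(t):=t^{1/4}+(\tau/t)^{1/4},\qquad\mu(t):=1+4K\big(t^{1/4}-(\tau/t)^{1/4}\big).
\]
We consider $W:=\mu\Phi+\epsilon\Psi$ for $\Lambda\tau\le t\le1/\Lambda$. The constant $K$ is chosen first and $\Lambda\ge2$ afterwards. In this range, $\epsilon\le2\Lambda^{-1/4}$, so we may assume that $\epsilon\le1$ and $1/2\le\mu\le3/2$. Note that $t\mu'=K\epsilon$ and $t|\epsilon'|\le\epsilon/4$.

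Let $a\in[a_-,a_+]$. By Lemma \ref{la:Phi}, $\Phi_t\ge a\Phi_{xx}$ and
\[
t\,|(1+x)^2-1|\,|\Phi_{xx}|\le C\sqrt t\,\Psi\le C\epsilon^2\Psi.
\]
Direct differentiation and $(1+x)^2\le2+2t\xi^2$ give
\[
t\Psi_t=\Big(1-\alpha-\frac1{1+\xi^2}\Big)\Psi,\qquad t(1+x)^2|\Psi_{xx}|\le12\Big(\frac1{1+\xi^2}+t\Big)\Psi.
\]
Since $1-\alpha-1/4>1/4$, it follows that
\[
t\big(W_t-a(1+x)^2W_{xx}\big)\ge\epsilon\Psi\Big[K(1+\xi^2)\varphi(\xi)+\frac14-\frac{C_1}{1+\xi^2}-C\epsilon\Big],
\]
with $C_1:=1+12a_+$. As $\varphi>0$, we can fix $K$ such that the first three terms in the bracket sum to at least $1/8$ for every $\xi$.

For the truncation error, we use that $|W_{tt}|\le C\Psi/t^2$ and $|W_{xxx}|\le Ct^{-3/2}\Psi/(1+\xi^2)$, with $C$ independent of $\Lambda$. The spacing in $x$ is at most $\sqrt\tau\le\sqrt t$, and $k\le\tau\le t/2$. So $\Psi$ and $1+\xi^2$ change by bounded factors over one stencil. The truncation error, including the factor $(1+x)^2$, is therefore at most
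\[
C\big(k/t+\sqrt{\tau/t}\,\big)\Psi/t\le C\epsilon^2\Psi/t.
\]
For a large fixed $\Lambda$, the positive function $W(x_j,\Lambda\tau+t_n)$ is thus a supersolution of \eqref{eq:lin} as long as $\Lambda\tau+t_n\le1/\Lambda$.

If $\tau>1/(4\Lambda^2)$, the lemma follows from $0\le\psi^n\le1$. Otherwise, $W(x,\Lambda\tau)\ge c\tau^{-\alpha}$ for $|x|\le\delta$, and $W\le Ct^{-\alpha}$ everywhere. The maximum principle gives $\psi^n\le C(\tau/t_n)^\alpha$ for $t_n\le3/(4\Lambda)$. Since $k\le1/(4\Lambda)$, some time level lies in $[1/(2\Lambda),3/(4\Lambda)]$. From that level on, $\|\psi^n\|_\infty\le C\tau^\alpha\le C(\tau/t_n)^\alpha$, because $t_n\le T$.\qed

\begin{thebibliography}{99}

\bibitem{A}
S.~Angenent.
\newblock The zero set of a solution of a parabolic equation.
\newblock {\em Journal f\"ur die reine und angewandte Mathematik}, 390:79--96, 1988.

\bibitem{AT}
S.~N. Armstrong and M.~Trokhimtchouk.
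\newblock Long-time asymptotics for fully nonlinear homogeneous parabolic equations.
\newblock {\em Calculus of Variations and Partial Differential Equations}, 38:521--540, 2010.

\bibitem{AZ}
S.~N. Armstrong and O.~Zeitouni.
\newblock Local asymptotics for controlled martingales.
\newblock {\em The Annals of Applied Probability}, 26(3):1467--1494, 2016.

\bibitem{ALP}
M.~Avellaneda, A.~Levy and A.~Par\'as.
\newblock Pricing and hedging derivative securities in markets with uncertain volatilities.
\newblock {\em Applied Mathematical Finance}, 2(2):73--88, 1995.

\bibitem{BS}
G.~I. Barenblatt and G.~I. Sivashinskii.
\newblock Self-similar solutions of the second kind in nonlinear filtration.
\newblock {\em Prikladnaya Matematika i Mekhanika}, 33(5):861--870, 1969.

\bibitem{CS}
L.~A. Caffarelli and U.~Stefanelli.
\newblock A counterexample to $C^{2,1}$ regularity for parabolic fully nonlinear equations.
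\newblock {\em Communications in Partial Differential Equations}, 33(7):1216--1234, 2008.

\bibitem{FV}
P.~A. Forsyth and K.~R. Vetzal.
\newblock Quadratic convergence for valuing American options using a penalty method.
\newblock {\em SIAM Journal on Scientific Computing}, 23(6):2095--2122, 2002.

\bibitem{HRW}
S.~D. Howison, C.~Reisinger and J.~H. Witte.
\newblock The effect of nonsmooth payoffs on the penalty approximation of American options.
\newblock {\em SIAM Journal on Financial Mathematics}, 4:539--574, 2013.

\bibitem{J}
E.~R. Jakobsen.
\newblock On error bounds for monotone approximation schemes for multi-dimensional Isaacs equations.
\newblock {\em Asymptotic Analysis}, 49:249--273, 2006.

\bibitem{KPV}
S.~Kamin, L.~A. Peletier and J.~L. V\'azquez.
\newblock On the Barenblatt equation of elasto-plastic filtration.
\newblock {\em Indiana University Mathematics Journal}, 40(4):1333--1362, 1991.

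\bibitem{NIST}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert and C.~W. Clark, editors.
\newblock {\em NIST handbook of mathematical functions}.
\newblock Cambridge: Cambridge University Press, 2010.

\bibitem{PPYZ}
Z.~Pei, S.~Peng, X.~Yue and X.~Zheng.
\newblock Responsive distribution of $G$-normal random variables.
\newblock arXiv:2604.09103, 2026.

\bibitem{PW}
M.~H. Protter and H.~F. Weinberger.
\newblock {\em Maximum principles in differential equations}.
\newblock New York: Springer, 1984.

\bibitem{RZ}
C.~Reisinger and Y.~Zhang.
\newblock Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems.
\newblock {\em SIAM Journal on Control and Optimization}, 58(1):243--276, 2020.

\bibitem{W}
D.~V. Widder.
\newblock {\em The heat equation}.
\newblock New York: Academic Press, 1975.

\bibitem{WR}
J.~H. Witte and C.~Reisinger.
\newblock A penalty method for the numerical solution of Hamilton-Jacobi-Bellman (HJB) equations in finance.
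\newblock {\em SIAM Journal on Numerical Analysis}, 49(1):213--231, 2011. Numbering as in arXiv:1008.0401.

\bibitem{WR2}
J.~H. Witte and C.~Reisinger.
\newblock Penalty methods for the solution of discrete HJB equations -- continuous control and obstacle problems.
\newblock {\em SIAM Journal on Numerical Analysis}, 50(2):595--625, 2012.

\end{thebibliography}

\end{document}
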